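# Local Exact-Mean Decompositions for Single-Source Unsplittable Flows in Acyclic Networks: Error Logarithmic in the Row Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf x$ be a fractional single-source flow with acyclic support and arbitrary positive demands. Call a terminal *undecided* at an arc $a$ if it has one support path through $a$ and another avoiding $a$. Let $m_a$, the *arity* of $a$, be the number of these terminals, and let $D_a$ be their largest demand. We prove that $\mathbf x$ is a convex combination of unsplittable routings $\mathbf y$, each of which satisfies
$$|y_a-x_a|\le C\,D_a\log(2+m_a)\qquad\text{on every arc }a,$$
where $C$ is an absolute constant. For any linear cost, such a routing of no greater cost than $\mathbf x$ can be found in deterministic polynomial time.

For supports with two paths per terminal and arity at most $m$, this improves Nikolenko's bound from linear to logarithmic in $m$. The restriction to two paths also disappears. The theorem contains the $O(\log k)$ bound of Kumar and Swamy for $k$ terminals and makes it local to each arc. It also gives a row-by-row rounding theorem for column-weighted network matrices. The main new tool is a five-colouring lemma for laminar families, which lets flow integrality control the *number* of undecided terminals. Whether the logarithm can be removed remains open.

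## 1 Introduction

**Problem setting and known bounds.** A feasible flow $\mathbf x$ sends demands $d_1,\dots,d_k\le D$ from a source to $k$ terminals. We want to give each terminal a single path, keep every arc load close to $\mathbf x$, and not increase a given linear cost. Without costs, an overload of $D$ suffices [5]. Goemans conjectured the same with costs, and Rybin refuted this [12]. Whether some constant multiple of $D$ suffices is open. For arbitrary acyclic networks and demands, the best published bound is $O(D\log k)$, due to Kumar and Swamy [7].

Nikolenko [11] proposed measuring an instance by how its terminals interact. If every terminal has exactly two support paths, each arc defines a signed row over the binary path choices. The arity of the row is its number of nonzero entries. He proved that arity two has optimal error $D$, and computed exact constants for small cores on three and four terminals. For arbitrarily many overlapping rows of arity at most $m$, he obtained the error
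$$\left\lceil \lfloor 3m/2\rfloor/2\right\rceil D. \tag{1}$$
How high-arity cores compose is one of the two main questions left by that paper.

A single core on $m$ terminals has error $O(D\log m)$ by [7], whereas (1) allows overlapping cores to be exponentially worse. We show that the logarithmic bound survives arbitrary overlap.

**The main idea.** Flow integrality rounds equal demands. We apply it to *pieces* of equal size cut from unequal demands. A piece can be cut so that one outcome of its rounding settles a choice of its terminal permanently. We would like each round to settle a constant fraction of the choices at every arc of nearly maximum arity.

Integrality controls only a signed sum at each arc, and this sum can be correct even if no choice is settled. We therefore choose the signs to be *unbalanced*. A colouring with five colours splits the terminals into ten classes whose signs cannot all cancel at an arc of nearly maximum arity. Rounding each class accurately then forces many choices to be settled.

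**Our contributions.** All flow results assume acyclic support.

1. **A local decomposition.** Every feasible flow is the mean of unsplittable routings with two-sided error $O(D_a\log(2+m_a))$ on all arcs simultaneously (Theorem 7.2). The demands and the number of paths are unrestricted. The theorem also holds with a load parameter that is never larger than the arity.

2. **Unbalanced colourings.** Lemma 6.1 produces imbalance on every nearly maximum cut of a laminar family using five colours. Lemma 6.2 converts it into a constant-factor decrease of the arity of these cuts at constant error.

3. **Network matrices.** Any fractional point of the unit cube can be rounded with exact marginals against a column-weighted network matrix. The error in each row is at most a constant times its largest entry times the logarithm of its support size (Corollary 7.4).

| Acyclic instances | Earlier error$/D$ | This work |
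|---|---|---|
| two paths per terminal, arity $\le m$ | about $3m/4$ [11] | $O(\log(2+m))$ |
| arbitrary | $O(\log k)$ on all arcs [7] | $O(\log(2+m_a))$ on arc $a$ |
| loads at most $LD$ | $\sqrt{2L}+2$, one-sided [11] | $O(\log(2+L))$ |

*Table 1: Cost-preserving bounds. Those in the last column are two-sided and have exact mean. Our constant is large, so the earlier explicit bounds remain better for small $m$ and $L$.*

Section 2 discusses earlier work, and Section 3 gives definitions and primitives. Section 4 reduces the loads that remain fractional. Section 5 explains why this does not reduce arity, and Section 6 supplies the missing step. Section 7 assembles the proof, and Section 8 lists open problems.

## 2 Related work

**General networks.** Skutella [13] preserved cost with load at most $2\mathbf x+D\mathbf 1$. Morell and Skutella [10] gave exact convex decompositions for divisibility chains and conjectured two-sided error $D$ in general. Bérczi, Liu, Reis, and Tarnawski [3] disproved that conjecture. Swamy, Traub, Vargas Koch, and Zenklusen [15] convert two-sided bounds into cost-preserving ones.

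Kumar and Swamy [7] prove the $O(D\log k)$ bound and report that Garg et al. obtained it independently. They also construct cost-preserving flows with two paths per terminal and error $D$. Rounding equal pieces of unequal demands in successive steps is their device. Lemma 3.4 is a variant of their construction, and Section 4 applies the same device arc by arc.

**Structured networks.** Constant error with costs is known for planar [16] and series-parallel [1] digraphs. We take the exact-mean formulation, row arity, and the composition of demand bands from [11]. There, (1) is proved by splitting the terminals into linearly many blocks of arity two.

**Discrepancy and colouring.** Logarithmic bounds for several prefix systems go back to Bohus [4]. Weighted versions arise in scheduling [2, 3]. These bounds depend on the total number of variables.

Our colouring combines a heavy-path decomposition in the style of [14] with the local recolouring argument of Lovász [8]. Its purpose resembles Jaeger's use of a few flows that never vanish together [6], although we need values proportional to the size of a cut.

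## 3 Preliminaries

### 3.1 Setting

Let $G=(V,A)$ be an acyclic digraph, with parallel arcs allowed, in which every vertex is reachable from $s$. The terminals $t_1,\dots,t_k$ are distinct sinks; a pendant arc for each terminal arranges this. A *feasible flow* is nonnegative, delivers $d_i>0$ from $s$ to each $t_i$, and is conserved elsewhere. It decomposes into weighted paths ending at terminals.

A *routing* sends each demand along one path, and we identify it with its load vector. An *exact-mean decomposition* of $\mathbf x$ is a finitely supported random routing $\mathbf Y$ with $\mathbb E\mathbf Y=\mathbf x$. Logarithms have base two.

**Definition 3.1** (arity and exposure)**.** For an arc $a$, let $U_a$ be the set of vertices $v$ such that every $s$–$v$ path contains $a$.

- Terminal $i$ is *undecided at $a$* if some $s$–$t_i$ path contains $a$ and $t_i\notin U_a$. The *arity* $m_a$ counts these terminals. Their largest demand is $D_a$, with $D_a=0$ if there are none.
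- The *outer cone* $K_a$ consists of the arcs that lie on a path beginning with $a$ and have their head outside $U_a$.
- The *exposure* of $a$ under $\mathbf x$ is
$$\lambda_a=\max\Big\{x_a-\sum_{i:\,t_i\in U_a}d_i,\ \ \max_{b\in K_a}x_b\Big\},$$
where an empty maximum is zero.

When each terminal has exactly two paths, $m_a$ is the row arity of [11]. Call an arc set *closed* if, whenever it contains $(u,v)$, it contains every arc leaving $v$.

**Lemma 3.2** (basic structure)**.** *The sets $U_a$ form a laminar family. Each $K_a$ is closed, and*
$$\lambda_a\le\min\{m_aD_a,\ \max_b x_b\}.$$

*Proof.* Let $v\in U_a\cap U_b$, with $a$ preceding $b$ on an $s$–$v$ path. A path from $s$ to the tail of $b$ that avoids $a$ would extend to an $s$–$v$ path avoiding $a$. Hence every path from $s$ through $b$ contains $a$, and $U_b\subseteq U_a$.

If $(u,v)\in K_a$, some $s$–$v$ path avoids $a$. An arc $(v,w)$ differs from $a$ by acyclicity, so $w\notin U_a$. Thus $(v,w)\in K_a$.

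The first term defining $\lambda_a$ is the flow through $a$ to terminals undecided at $a$. Since $K_a$ is closed, all flow through an arc of $K_a$ also goes to such terminals. Their total demand is at most $m_aD_a$. The other bound is immediate. $\square$

### 3.2 Two rounding primitives

The lemmas from here through Section 6 apply to any acyclic network whose terminals are distinct sinks.

A *move of error $e$* replaces a feasible flow $\mathbf z$ by a finitely supported random feasible flow with mean $\mathbf z$, changing each arc by at most $e$. A *$g$-piece* of $\mathbf z$ is a flow $\mathbf 0\le\mathbf p\le\mathbf z$ that delivers exactly $g$ from $s$ to each vertex of some set $W$ and is conserved elsewhere.

**Lemma 3.3** (piece rounding)**.** *For every $g$-piece $\mathbf p$ there is a finitely supported random flow $\mathbf p'$, consisting of one path of weight $g$ to each vertex of $W$, such that*
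$$\mathbb E\mathbf p'=\mathbf p,\qquad g\lfloor p_a/g\rfloor\le p'_a\le g\lceil p_a/g\rceil\quad\text{for all }a.$$
*Replacing $\mathbf z$ by $\mathbf z-\mathbf p+\mathbf p'$ is a move of error $g$.*

*Proof.* Consider the flows with the divergences of $\mathbf p/g$ that lie between its floor and its ceiling. They form an integral polytope containing $\mathbf p/g$. By acyclicity, each integral point is a sum of one unit path to each vertex of $W$. $\square$

We call this operation *rounding the piece*. Demands are *narrow* if they all lie in $[1,17/16]$.

**Lemma 3.4** (two-path form)**.** *For narrow demands, there is a move of error $3/2$ after which each terminal $i$ uses two paths, possibly equal, of weights $d_i-\frac12$ and $\frac12$.*

*Proof.* Decompose $\mathbf z=\sum_i\mathbf z_i$ by terminals and round the $1$-piece $\sum_i\mathbf z_i/d_i$. Terminal $i$ now has a path $P_i$ of weight $1$ and a remainder $\mathbf r_i=(1-1/d_i)\mathbf z_i$ of value $d_i-1$. Combine $\mathbf r_i$ with weight $\frac32-d_i$ from $P_i$. Over all terminals this is a $\frac12$-piece, which we round. The weight left on $P_i$ is $d_i-\frac12$. $\square$

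## 4 Depleting the fractional load

To *retire* a terminal is to fix its path and subtract its demand along that path from the fractional flow.

**Lemma 4.1** (depletion)**.** *Let $\mathbf z$ be feasible for narrow demands. There is a move of error $3$ whose outcome has the form $\mathbf y+\mathbf z'$. Here $\mathbf y$ routes some of the terminals unsplittably, $\mathbf z'$ is feasible for the others, and*
$$z'_a\le\tfrac9{17}z_a+5\qquad\text{for every arc }a. \tag{2}$$

*Proof.* *Step 1: unit paths.* Obtain $P_i$ and $\mathbf r_i$ as in Lemma 3.4, at error $1$. The number $n_a$ of paths $P_i$ through $a$ satisfies $n_a\ge\frac{16}{17}z_a-1$.

*Step 2: pairing.* Visit the vertices in reverse topological order. At $v$, form as many pairs as possible among the unpaired paths containing $v$. Split each newly paired path at $v$ into a prefix and a suffix.

After a vertex is visited, at most one unpaired path contains it. Consequently, of the $n_a$ paths through an arc $a$, all but at most one are paired and contain $a$ in their prefix.

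For a pair $\{i,i'\}$ formed at $v$, add a vertex $h$ and arcs $(v,h)$, $(h,t_i)$, $(h,t_{i'})$. They represent the empty path and the two suffixes, respectively. Redirect $P_i$ and $P_{i'}$ through these arcs. The enlarged network is acyclic, and each original arc belongs to at most one represented suffix.

*Step 3: attaching one terminal of each pair.* For every paired terminal, combine $\mathbf r_i$ with weight $\frac54-d_i\ge\frac3{16}$ from $P_i$. Round the resulting $\frac14$-piece.

Its load on each arc $(v,h)$ is at least $\frac38$ before rounding, and hence at least $\frac14$ afterwards. Thus some member $i$ of each pair receives its rounded path through $h$. Its entire demand now arrives on $(h,t_i)$.

This step changes an original arc by at most $\frac14$ directly and by at most $\frac14$ through a represented suffix.

*Step 4: one path to each pair.* Every paired $P_i$ still has weight $d_i-\frac14\ge\frac34$. For each pair, take weight $\frac34$ from both paths, up to $h$. This is a $\frac32$-piece. Rounding it gives an $s$–$h$ path $R_h$ of weight $\frac32$ for every pair, at error $\frac32$.

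Retire one terminal found in Step 3 from each pair, along $R_h$ followed by $(h,t_i)$. The remaining flow is nonnegative because $d_i\le\frac32$ and $(h,t_i)$ carries $d_i$. Finally, replace the added arcs by the paths they represent.

The total error is at most $1+\frac12+\frac32=3$. The piece in Step 4 has load at least $\frac34(n_a-1)$ on $a$, so at least $(n_a-1)/2-1$ paths $R_h$ contain $a$. Therefore $y_a\ge\frac8{17}z_a-2$, and $z'_a\le z_a+3-y_a$ gives (2). $\square$

After $t$ applications, the fractional load on $a$ is at most
$$11+(9/17)^t z_a. \tag{3}$$

## 5 Why depletion is not enough: the cancellation wall

An arc of small arity can carry an arbitrarily large load. Consider a long directed spine on which every terminal has an early and a late exit. Suppose each spine arc lies between the two exits of at most $m$ terminals. All arities are then at most $m$, but an early spine arc carries almost the entire demand. Bound (3) needs order $\log k$ rounds to control it.

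Rounding the undecided terminals directly runs into cancellation. Take two terminals of demand $17/16$, each with one path through $a$ and one avoiding $a$. For each, call one path the *target*, and suppose it has weight $9/16$. Form a $1$-piece from weight $\frac12$ on each path.

Let $X_i$ indicate that the piece of terminal $i$ is rounded to its target. If $X_i=1$, the choice is settled. Otherwise weight $1/16$ remains on the target. If both targets contain $a$, Lemma 3.3 forces $X_1+X_2=1$. If just one does, it forces only $X_1=X_2$, and both terminals may fail.

**Remark 1.** We cannot simply add the counting constraints to the flow constraints. Even two totally unimodular systems together can force error linear in the row size, as Hoffman's example shows [9]. In a complete $m$-ary tree of depth $m$, every two-colouring of the edges has a monochromatic set of $m$ siblings or a monochromatic root-to-leaf path. We will instead choose the targets so that the existing signed constraints imply the counts we need.

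## 6 Unbalanced colourings and arity reduction

### 6.1 The colouring lemma

Let $\Omega$ be a finite set partitioned into pairs $\{\omega,\bar\omega\}$. For $S\subseteq\Omega$, put
$$\partial S=\{\omega\in S:\bar\omega\notin S\}.$$

**Lemma 6.1** (five colours)**.** *Let $\mathcal L$ be a laminar family on $\Omega$ with $|\partial S|\le M$ for all $S\in\mathcal L$, where $M\ge1$. There is a colouring $\chi:\Omega\to\{1,\dots,5\}$ such that every $S\in\mathcal L$ has a colour $\alpha$ with*
$$\big|\{\omega\in\partial S:\chi(\omega)=\alpha\}\big|-\big|\{\omega\in\partial S:\chi(\bar\omega)=\alpha\}\big|\ \ge\ |\partial S|-\tfrac34M. \tag{4}$$

*Proof.* The empty set satisfies (4), so discard it. Add $\Omega$ and all singletons to $\mathcal L$; the bound $M$ remains valid. In the inclusion tree, the children of each nonsingleton set partition it.

For each nonsingleton $S$, choose a *principal* child $S'$ maximizing $|\partial S\cap S'|$. Call its other children *fresh*. Every fresh child $F$ of $S$ satisfies
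$$|\partial S\cap F|\le M/2. \tag{5}$$

Let $\operatorname{top}(\omega)$ be the largest set of $\mathcal L$ that contains $\omega$ but not $\bar\omega$. Then $\operatorname{top}(\omega)$ and $\operatorname{top}(\bar\omega)$ are distinct siblings. We will colour the sets and let $\chi(\omega)$ be the colour of $\operatorname{top}(\omega)$.

*Construction.* Colour the root arbitrarily and proceed downwards, colouring all children of a set $S$ together. The principal child takes the colour of $S$. Each fresh child takes one of the other four colours.

A *conflict* at a fresh child $F$ is an element $\omega\in\partial F$ such that $\chi(\bar\omega)$ is the colour of $F$. For $\omega\in\partial F$, the set $\operatorname{top}(\bar\omega)$ is a sibling of $F$ or of an ancestor of $F$. Conflicts at $F$ are therefore determined once the children of $S$ are coloured. Choose their colours to minimize the number of pairs containing a conflict at a fresh child of $S$.

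Recolouring one fresh child $F$ affects only pairs that meet $\partial F$. Such a pair, with $\omega\in\partial F$, is counted exactly when $\chi(\bar\omega)$ is the colour of $F$. This remains true if $\bar\omega$ lies in a fresh sibling, since both possible conflicts then express the same equality of colours. Moreover, $\chi(\bar\omega)$ is unaffected by recolouring $F$. Averaging over the four available colours gives
$$\text{each fresh set has at most }M/4\text{ conflicts}. \tag{6}$$

*Verification.* Fix $S$ and let $\alpha$ be its colour. Let $F$ be the smallest fresh set containing $S$, or $F=\Omega$ if there is none. All sets from $S$ up to $F$ have colour $\alpha$.

Take $\omega\in\partial S$. If $\operatorname{top}(\omega)\subseteq F$, then $\chi(\omega)=\alpha$. Otherwise $F$ has a parent $F^+$ and $\omega\in\partial F^+\cap F$. By (5), the first count in (4) is at least $|\partial S|-M/2$.

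If $\operatorname{top}(\omega)\subsetneq F$, then $\operatorname{top}(\omega)$ is the principal child of a set coloured $\alpha$. Its sibling $\operatorname{top}(\bar\omega)$ is fresh, so $\chi(\bar\omega)\ne\alpha$. Hence every element in the second count belongs to $\partial F$. There are none if $F=\Omega$, and otherwise they are conflicts at $F$. By (6), the second count is at most $M/4$. $\square$

Only optimality under single recolourings was used, so local search finds the colouring in polynomial time.

### 6.2 From imbalance to settled choices

Consider a network in which each terminal has at most two incoming arcs, called its *ports*. An arc $a$ is a *gate* for a vertex set $U$ if every source–terminal path contains $a$ exactly when the tail of its port lies in $U$. A terminal *straddles* the gate if it has two ports and exactly one, its *inner* port, has its tail in $U$.

**Lemma 6.2** (arity reduction)**.** *Let the demands be narrow. Consider a collection of gates whose vertex sets are laminar, each straddled by at most $M$ terminals, where $M\ge1$. There is a move of error $12$ such that, once ports of zero flow are deleted, each of these gates is straddled by at most $\frac{15}{16}M+4$ terminals.*

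*Proof.* Apply Lemma 3.4 and delete the empty ports. A terminal that retains two ports has one path through each, of weight between $\frac12$ and $\frac9{16}$.

Let $\Omega$ be the set of these ports, paired by terminal. Each gate defines the subset of $\Omega$ whose tails lie in its vertex set. Apply Lemma 6.1 to this laminar family.

For each of the ten pairs of distinct colours, form the *class* of terminals whose ports have those colours. The port with the smaller colour is the *target*. For terminal $i$ in a class, take its entire non-target path, together with enough weight $p_i$ from its target path to make a total of one. This weight is available because $d_i\ge1$, and
$$\tfrac7{16}\le p_i\le\tfrac12.$$

We obtain ten $1$-pieces whose sum is at most the current flow. Round each separately. The total error is at most $\frac32+10\le12$. Let $X_i$ indicate that the rounded path of terminal $i$ ends with its target port. If $X_i=1$, its other port is empty.

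Fix a gate $a$, straddled by $n\le M$ terminals just before these ten roundings. Let $\alpha$ be its colour from (4). For $\beta\ne\alpha$, divide the straddling terminals of class $\{\alpha,\beta\}$ into $I_\beta^+$, whose inner ports have colour $\alpha$, and $I_\beta^-$, whose inner ports have colour $\beta$.

The load of a piece on $a$ equals its total load on the ports with tails in the gate's vertex set. Terminals that do not straddle $a$ make a constant contribution to this total. The targets are inner in one of $I_\beta^+,I_\beta^-$ and outer in the other. Lemma 3.3 on the arc $a$ therefore gives
$$\Big|\sum_{i\in I_\beta^+}(X_i-p_i)-\sum_{i\in I_\beta^-}(X_i-p_i)\Big|\le1.$$
As $X_i\ge0$, it follows that
$$\sum_{i\in I_\beta^+}X_i\ge\tfrac7{16}|I_\beta^+|-\tfrac12|I_\beta^-|-1.$$

Terminals with both ports coloured $\alpha$ cancel in (4), so
$$\sum_{\beta\ne\alpha}\big(|I_\beta^+|-|I_\beta^-|\big)\ge n-\tfrac34M.$$
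Summing over the four values of $\beta$, at least $\frac12(n-\frac34M)-\frac1{16}M-4$ straddling terminals lose a port. The number that remain is at most
$$\tfrac12n+\tfrac38M+\tfrac1{16}M+4\le\tfrac{15}{16}M+4.\qquad\square$$

The excess of $M$ over $64$ shrinks by a factor $15/16$ in each application. Thus $O(\log(2+M))$ applications leave at most $64$ straddling terminals at each gate.

## 7 The local decomposition theorem

### 7.1 One narrow band

**Proposition 7.1.** *Every feasible flow $\mathbf x$ for narrow demands in the acyclic digraph $G$ has an exact-mean decomposition with*
$$|Y_a-x_a|\le C_0\log(2+\lambda_a)\qquad\text{for every arc }a,$$
*where $C_0$ is an absolute constant.*

*Proof map.* Phase $j$ uses $O(2^j)$ moves and treats the arcs of exposure at most $2^{2^j}$. Afterwards only a constant number of terminals can affect each such arc, however many phases remain. Depletion achieves this on a closed set of lightly loaded arcs. The other arcs to be treated become gates, where Lemma 6.2 applies.

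*Proof.* For $j\ge0$, put $L_j=2^{2^j}$. Let $A_j$ be the largest closed set of arcs whose *original* loads are all at most $L_j$, and put $A_{-1}=\varnothing$. These sets increase with $j$. Every arc entering a terminal lies in $A_0$. By Lemma 3.2,
$$\lambda_a\le L_j\quad\Longrightarrow\quad K_a\subseteq A_j. \tag{7}$$

*The state.* We maintain the paths of the retired terminals and a flow for the other, *active*, terminals in a working network. Initially this network is $N_{-1}=G$.

After phase $j$, the working network $N_j$ consists of the arcs of $A\setminus A_j$ and at most two ports per active terminal. Each port represents a path in $G$ whose arcs lie in $A_j$.

Let $\boldsymbol\ell$ be the total load in $G$, including retired paths and the paths represented by ports. It is always feasible for all terminals. We will bound $|\ell_a-x_a|$ by a number $E_j$ at all times through phase $j$ at which $a$ is still an arc of the working network. Set $E_{-1}=0$ and
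$$B_j=L_j+E_{j-1}\ge2.$$

*Sealed arcs.* Call an original arc $a$ *sealed* if at most $64$ active terminals have both a working path whose image in $G$ contains $a$ and a working path whose image avoids $a$.

Every path used later will be the image of a path in the current working network. Hence the final load of a sealed arc differs from its load at the time of sealing by at most
$$64\cdot\tfrac{17}{16}=68. \tag{8}$$

Phase $j$ has three steps.

*Step 1: deplete.* Each arc of $A_j\setminus A_{j-1}$ has active load at most $B_j$. By (3), $O(\log B_j)$ applications of Lemma 4.1 in $N_{j-1}$ reduce all these loads to at most $12$.

Apply Lemma 3.4. Every active terminal now has two paths of weight at least $\frac12$. At most $27$ of these paths contain any given arc of $A_j\setminus A_{j-1}$.

*Step 2: introduce new ports.* Because $A_j$ is closed, the image of each of these paths consists of a prefix outside $A_j$ and a nonempty suffix inside $A_j$. Replace each suffix by its own new port, carrying the weight of that path. Delete the old ports and the remaining arcs of $A_j$.

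This defines $N_j$ without changing $\boldsymbol\ell$. Every source–terminal path of $N_j$ represents one of $N_{j-1}$. Each arc of $A_j\setminus A_{j-1}$ is represented in at most $27$ ports, so it is now sealed.

*Step 3: reduce arity at the gates.* Consider an arc $a\notin A_j$ with $\lambda_a\le L_j$. We claim that $a$ is a gate of $N_j$ for the set $U_a$ defined in $G$.

A source–terminal path in $N_j$ is an $s$–$u$ path in $A\setminus A_j$ followed by a port. If $u\in U_a$, it contains $a$. Conversely, suppose it contains $a$. The last arc before the port is not in $K_a$, by (7), so its head $u$ lies in $U_a$. This proves the claim. The sets $U_a$ are laminar by Lemma 3.2.

A terminal straddling $a$ has a path in $G$ avoiding $a$, because its ports represent only arcs of $A_j$. It also sends at least $\frac12$ through $a$. The number of such terminals is therefore at most
$$2\Big(\ell_a-\sum_{i:\,t_i\in U_a}d_i\Big)\le2\big(\lambda_a+|\ell_a-x_a|\big)=O(B_j).$$

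Apply Lemma 6.2 to all these gates together, $O(\log B_j)$ times. Each is then straddled by at most $64$ terminals and is sealed.

*Termination and mean.* Stop after the first phase in which $L_j$ is at least the total demand. Then $A_j=A$, so every arc is sealed. Decompose the remaining flow into paths, and let each active terminal choose one of its paths with probability proportional to its weight.

Every random step preserves the conditional mean of $\boldsymbol\ell$ and has finitely many outcomes. The resulting routing is thus an exact-mean decomposition of $\mathbf x$.

*The error.* Phase $j$ makes $O(\log B_j)$ moves of constant error. Ports never represent arcs that remain in the working network. For an absolute constant $C_1$ we may therefore take
$$E_j=E_{j-1}+C_1\log(L_j+E_{j-1}).$$
We have $\log(L_j+E)\le2^j+\log(1+E)$ and $C_1\log(1+E)\le E/2+O(1)$. It follows that $E_j\le\frac32E_{j-1}+O(2^j)$, and hence $E_j=O(2^j)$.

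For an arc $a$, let $j$ be least with $\lambda_a\le L_j$. Then $2^j\le2\log(2+\lambda_a)$. The arc is sealed no later than phase $j$, either when it leaves the working network in Step 2 or as a gate in Step 3. By (8),
$$|Y_a-x_a|\le E_j+68=O(\log(2+\lambda_a)).\qquad\square$$

### 7.2 Arbitrary demands

**Theorem 7.2** (local exact-mean decomposition)**.** *There is an absolute constant $C$ with the following property. Let $\mathbf x$ be a feasible single-source flow with acyclic support and arbitrary positive demands, and define $m_a,D_a,\lambda_a$ in its support. Then $\mathbf x$ has an exact-mean decomposition into support routings such that*
$$|Y_a-x_a|\le C\,D_a\log\Big(2+\frac{\lambda_a}{D_a}\Big)\le C\,D_a\log(2+m_a) \tag{9}$$
*on every arc with $m_a>0$, and $Y_a=x_a$ on every other arc.*

*For every cost vector $\mathbf c\in\mathbb R^A$, some routing $\mathbf y$ satisfying these bounds has $\mathbf c^{\mathsf T}\mathbf y\le\mathbf c^{\mathsf T}\mathbf x$. For rational data it can be found in deterministic polynomial time.*

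*Proof.* Let $G$ be the support and $D=\max_i d_i$. Put $\sigma_h=D(16/17)^{h+1}$ for $h\ge0$. Band $h$ consists of the terminals with $\sigma_h<d_i\le\frac{17}{16}\sigma_h$.

A path decomposition splits $\mathbf x$ into band flows $\mathbf x^h$. The exposure of $a$ under $\mathbf x^h$, still measured in $G$, is at most $\lambda_a$. Apply Proposition 7.1 to $\mathbf x^h/\sigma_h$ for each nonempty band, scale back, and add the routings. Their sum has mean $\mathbf x$.

A band containing no terminal undecided at $a$ contributes no error there. Every other band has $u_h:=\sigma_h/D_a<1$ and contributes at most
$$C_0\sigma_h\log\Big(2+\frac{\lambda_a}{\sigma_h}\Big)\le C_0D_a\,u_h\left[\log\Big(2+\frac{\lambda_a}{D_a}\Big)+\log\frac1{u_h}\right].$$
The $u_h$ are distinct terms of a geometric sequence of ratio $16/17$. Both $\sum u_h$ and $\sum u_h\log(1/u_h)$ are therefore bounded by absolute constants. This proves the first inequality of (9), and Lemma 3.2 gives the second. Exact mean gives the cost statement.

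For the algorithm, give each added arc the cost of the path it represents. In each use of Lemma 3.3, compute a minimum-cost integral point of its flow polytope. In the final step, choose each terminal's cheapest remaining path. No step increases the cost, and the error bounds hold for every sequence of outcomes.

There are at most $k$ nonempty bands, each with $O(\log(2+k))$ moves. Forming pieces requires division only by demands and constants, so bit lengths stay polynomial. Pairing and colouring also take polynomial time. $\square$

### 7.3 Consequences

**Corollary 7.3** (uniform radii)**.** *Let $\mathbf x$ have acyclic support, all arities at most $m$, and all loads at most $LD$, where $D=\max_i d_i$. Then $\mathbf x$ has a two-sided exact-mean decomposition of radius*
$$C\,D\log\big(2+\min\{m,L\}\big).$$

*Proof.* The function $t\mapsto t\log(2+\lambda/t)$ is increasing for $t>0$. Apply Theorem 7.2 with $D_a\le D$ and $\lambda_a\le D\min\{m,L\}$. $\square$

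Taking $m=k$ recovers the bound of [7]. On the spine of Section 5 with $m$ of order $\log k$, both [7] and (1) give $O(D\log k)$, while the corollary gives $O(D\log\log k)$. The corollary also constrains lower-bound constructions: a family of acyclic instances with cost-preserving constant $K\to\infty$ must have arity $2^{\Omega(K)}$, however many terminals it uses.

Recall that a *network matrix* has a row for each edge of an oriented tree, and that each column is the signed incidence vector of a path in the tree.

**Corollary 7.4** (weighted network matrices)**.** *Let $(g_{ai})$ be a network matrix with $k$ columns, let $d_i>0$, and let $\mathbf f\in[0,1]^k$. Write $n_a$ for the number of nonzero entries in row $a$. There is a random $\mathbf Z\in\{0,1\}^k$ with $\mathbb E\mathbf Z=\mathbf f$ such that, in every outcome and every row,*
$$\Big|\sum_i g_{ai}d_i(Z_i-f_i)\Big|\le C\,\Big(\max_i|g_{ai}|d_i\Big)\log(2+n_a).$$

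*Proof.* Root the tree at a source and orient it away from the root, which only changes row signs. If column $i$ is the path from $u_i$ to $v_i$, add a terminal with arcs from $u_i$ and $v_i$. Send $(1-f_i)d_i$ along the first and $f_id_i$ along the second, supplying both through the tree.

Apply Theorem 7.2, and let $Z_i$ indicate use of the second arc. Exact mean on that arc gives $\mathbb EZ_i=f_i$. The displayed sum is, up to sign, the error on tree arc $a$. A terminal undecided there has $g_{ai}\ne0$. $\square$

Interval matrices are network matrices. Hence any fractional solution of unsplittable flow on a path can be rounded without losing profit, with overload $O(D_e\log(2+n_e))$ on each edge $e$. Here $n_e$ is the number of tasks containing $e$, and $D_e$ is their largest demand.

## 8 Discussion and open problems

Theorem 7.2 gives arbitrary systems of overlapping cores the same asymptotic guarantee that is known for a single core. It does not prove that a universal constant exists, and we do not know that the logarithm is necessary. Since $m_a\le k$, any bound $o(\log m)$ for all acyclic supports would improve [7]. A constant bound is the two-sided form of the universal-constant problem.

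**Open Problem 8.1** (local versus global envelopes)**.** *Is the optimal radius at arity $m$ at most a constant times the optimal radius for instances with $m^{O(1)}$ terminals?*

**Open Problem 8.2** (removing the outer cone)**.** *Does (9) remain true with $\lambda_a$ replaced by $x_a-\sum_{i:\,t_i\in U_a}d_i$?* Our proof seals a lightly loaded arc only after its outer cone has been depleted.

**Open Problem 8.3** (beyond network matrices)**.** *Does Corollary 7.4 hold for every totally unimodular matrix?* Rounding equal pieces needs only integrality, but Lemma 6.1 uses the laminar structure of the rows.
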